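# A Short Proof of the Generalization Bounds for FedSWA and FedMoSWA via an Influence Seminorm

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Liu et al. (2025) gives four generalization bounds for the federated learning (FL) algorithms `FedSWA` and `FedMoSWA`, covering strongly convex and non-convex losses. We derive all four, with their stated constants, from two short lemmas and one induction. The induction follows a single run and tracks a seminorm that measures how much the model depends on the training samples. It uses no convexity, no heterogeneity bound and no estimate of client drift. It also accounts for the dependence of the control variables on the data, which the original proof omits. The resulting bound, $9.04\,L\min\{\sigma,L\}/(mn\beta)$, does not involve the number of local steps.

## 1 Introduction

In FL, clients with different data distributions train a shared model by alternating local gradient steps with averaging. Liu et al. (2025) proposed two such methods. `FedSWA` uses a cyclic local learning rate, and `FedMoSWA` adds control variables that the server updates with momentum. Their Theorem 5.1 bounds the expected gap between the test and training risks of both.

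Their proof treats each algorithm and each loss class separately. In each of the four cases it bounds the client drift, then the local gradients, and then the distance between two runs on neighboring datasets. For `FedMoSWA`, the last step gives both runs the same control variables and cancels them (their Theorems F.3 and F.6). These variables are computed from the data, so in general they differ between the runs.

The control variables are the main difficulty. `FedSWA` alone can be handled by the coupling of Hardt et al. (2016). A step of `FedMoSWA`, however, contains three gradient terms. Charging them separately produces a growth factor $e^3-1\approx19$, whereas the theorem has a factor near $e$. We reach the stated constants with a shorter argument than the original (Table 1).

**Table 1.** The two proofs of the generalization theorem.

| | Liu et al. (2025), Appendices D–F | This paper |
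|---|---|---|
| Auxiliary lemmas | nine, and a cited stability lemma | two, both proved here |
| Stability arguments | four | one |
| Drift estimates | four | none |
| Uses strong convexity or heterogeneity | yes | no |
| Data dependence of control variables | omitted | included |

**Contributions:**

- **One inequality for every gradient evaluation:** A seminorm $I$ controls the generalization error, and every mini-batch gradient $g$ satisfies $I(g(X))\le\sigma+\beta I(X)$. This replaces the drift lemmas, the gradient lemmas and the case analysis of coupled runs.
- **One proof for all four bounds:** Summed over the rounds, the client and server control variables cost no more than a single gradient term. A scalar induction then finishes the proof.

The optimization bound of Liu et al. (their Theorem 5.2) is a separate result and is not treated here.

## 2 Related work

- **Generalization Analysis of FL:** The closest work is Liu et al. (2025), and we know of no other proof of their theorem. Their argument has the same pattern as that of Sun et al. (2024) for FedAvg and SCAFFOLD (Karimireddy et al., 2020). In the non-convex bounds of Sun et al., the growth exponent of SCAFFOLD is three times that of FedAvg.
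- **Stability Analysis of Algorithms:** The replace-one-sample method comes from Bousquet and Elisseeff (2002), and Hardt et al. (2016) applied it to SGD. Our Lemma 4.1 is the on-average model stability bound of Lei and Ying (2020), followed by Cauchy–Schwarz. We take from Nikolakakis et al. (2023) the idea of fixing the batch schedule and summing over the replaced index. The terms of our seminorm are the square roots of the summands in the inequality of Efron and Stein (1981).
- **Gradient Variance and Control Variables:** Kuzborskij and Lampert (2018) and Zhou et al. (2018) gave variance-dependent stability bounds for SGD. Lei et al. (2026) analyzed SVRG and SAGA on convex losses using zero-mean corrections and Lyapunov functions. The correction in `FedMoSWA` need not have mean zero, and we bound its coefficients directly.

## 3 The Algorithms

### 3.1 Problem Setup

Each of $m$ clients holds $n$ samples. Those of client $i$ are drawn from $\mathcal D_i$, and all samples are independent. If the $\mathcal D_i$ are themselves random, we condition on them. List the samples as $\mathcal S=(z_1,\dots,z_{mn})$, and let $i(r)$ be the owner of $z_r$. The loss $\ell(\theta;z)$ is measurable, differentiable in $\theta\in\mathbb R^d$ and integrable in $z$. Put

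$$
F_i(\theta)=\mathbb E_{z\sim\mathcal D_i}\ell(\theta;z),\qquad F=\frac1m\sum_{i=1}^mF_i,\qquad F_{\mathcal S}(\theta)=\frac1{mn}\sum_{r=1}^{mn}\ell(\theta;z_r).
$$

The generalization error of the output $\theta_T$ is

$$
\varepsilon_{\rm gen}=\big|\mathbb E[F(\theta_T)-F_{\mathcal S}(\theta_T)]\big|.
$$

A *mini-batch gradient* is a map $g(\theta)=|\mathcal B|^{-1}\sum_{r\in\mathcal B}\nabla\ell(\theta;z_r)$, where $\mathcal B$ is a nonempty list of indices. The batch indices, step sizes and initial values are chosen independently of $\mathcal S$. This permits sampling with or without replacement, reshuffling and full batches.

We fix these choices throughout. Our bounds are uniform in them, so they also hold after averaging over them. Below, *constant* means not depending on $\mathcal S$.

### 3.2 FedSWA and FedMoSWA

All clients take part in every round $t=0,\dots,T-1$. Client $i$ starts from $\theta^t_{i,0}=\theta_t$ and takes $K$ steps with mini-batch gradients $g^t_{i,k}$. The server then aggregates with a step $\alpha\ge0$:

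$$
\theta^t_{i,k+1}=\theta^t_{i,k}-\eta^t_k\big(g^t_{i,k}(\theta^t_{i,k})-c^t_i+M^t\big),\qquad
\theta_{t+1}=\theta_t+\frac{\alpha}{m}\sum_{i=1}^m(\theta^t_{i,K}-\theta_t).\tag{1}
$$

`FedSWA` has $c_i^t=M^t=0$.

In `FedMoSWA` with Option I, $c^t_i$ is a mini-batch gradient of client $i$ at $\theta_t$. Write $\bar c^{\,t}=\frac1m\sum_ic_i^t$. The server variable is $M^t=(1-\gamma)M^{t-1}+\gamma\bar c^{\,t}$, with $\gamma\in[0,1]$. Its initial value $M^{-1}$ is constant; Lemma F.1 of Liu et al. unrolls the recursion from zero.

We use only two properties of the control variables, and both algorithms have them.

**(P1)** Each $c_i^t$ is constant, or is a mini-batch gradient at one of $\theta_0,\dots,\theta_t$.

**(P2)** $M^t=\text{constant}+\sum_{u=0}^t p_{t-u}\,\bar c^{\,u}$, where the weights $p_j=\gamma(1-\gamma)^j$ are nonnegative and $\sum_{j\ge0}p_j\le1$.

The pseudocode of Liu et al. can also be read with a one-round delay, so that $c^t_i$ is evaluated at $\theta_{t-1}$ and $c_i^0,M^0$ are constant. That version satisfies (P1) and (P2) as well.

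## 4 FL Generalization via Influence

Let $X=X(\mathcal S)$ be a bounded random vector. Write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$, and let $\mathbb E_r$ denote expectation over $z_r$ alone. Define the *influence* $I(X)$ by

$$
|X|_r=\|X-\mathbb E_rX\|_{L^2},\qquad I(X)=\sum_{r=1}^{mn}|X|_r .
$$

The map $X\mapsto X-\mathbb E_rX$ is an orthogonal projection in $L^2$. Hence $|\cdot|_r$ is a seminorm, $|X|_r\le\|X\|_{L^2}$, and $|X|_r=0$ when $X$ does not depend on $z_r$. In particular, $I$ is a seminorm that vanishes on constants.

**Lemma 4.1 (Influence and Generalization Error).** *If every $\ell(\cdot;z)$ is $L$-Lipschitz on the range of $X$, then*

$$
\big|\mathbb E[F(X)-F_{\mathcal S}(X)]\big|\le\frac{\sqrt2\,L}{mn}\,I(X).
$$

The proof is in Appendix A.

## 5 Theoretical Analysis

### 5.1 Generalization Error Analysis

Let $\Omega\subseteq\mathbb R^d$ be a closed convex set with nonempty interior that contains the server and local iterates for every dataset. The following conditions are imposed on $\Omega$, for all samples $z$ and clients $i$.

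**Assumption 1.** $\ell(\cdot;z)$ is $\mu$-strongly convex.

**Assumption 2.** $\ell(\cdot;z)$ is $L$-Lipschitz, in the form $\|\nabla\ell(\theta;z)\|\le L$.

**Assumption 3.** $\mathbb E_{z\sim\mathcal D_i}\|\nabla\ell(\theta;z)-\nabla F_i(\theta)\|^2\le\sigma^2$.

**Assumption 4.** $\nabla\ell(\cdot;z)$ is $\beta$-Lipschitz.

**Assumption 5.** $\frac1m\sum_i\|\nabla F_i(\theta)-\nabla F(\theta)\|\le\sigma_g$.

Taking $\Omega=\mathbb R^d$ gives the assumptions of Liu et al. No function is both Lipschitz and strongly convex on all of $\mathbb R^d$, so we allow a smaller $\Omega$ to give the strongly convex case content.

Set $\sigma_0=\min\{\sigma,L\}$. The variance of a random vector is at most its mean squared distance from any fixed point. By Assumptions 2 and 3, the variance of $\nabla\ell(\theta;z)$ under each $\mathcal D_i$ is therefore at most $\sigma_0^2$.

**Theorem 5.1 (Generalization Error).** *Let Assumptions 2–4 hold, and let $0\le\eta_k^t\le1/(\beta KT)$. Then `FedSWA` and `FedMoSWA` with Option I both satisfy*

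$$
\varepsilon_{\rm gen}\le\frac{\sqrt2\,L\sigma_0}{mn\beta}\,(q^T-1),\qquad q=1+\alpha\Big(3e^{1/T}-3-\frac1T\Big).\tag{2}
$$

*For $\alpha\le1$, the right side is at most $9.04\,L\sigma_0/(mn\beta)$, and the four bounds of Liu et al. hold.*

***Strongly convex:*** *Under Assumptions 1–5, with $\tilde b=1+\frac1T\big(\frac{\mu}{(\beta+\mu)K}\big)^{K-1}$,*

$$
\varepsilon_{\rm gen}\le\frac{2L}{mn\beta}\,e^{1-\frac{\mu}{(\beta+\mu)T}}\times
\begin{cases}\tilde bL+\tilde b\sigma_g+\tilde b\sigma&\text{for FedSWA},\\ \tilde bL+\sigma_g+\tilde b\sigma&\text{for FedMoSWA}.\end{cases}
$$

***Non-convex:*** *Under Assumptions 2–5, with $\tilde c=1+\frac1T\big(2+\frac1{KT}\big)^{K-1}$,*

$$
\varepsilon_{\rm gen}\le\frac{2L}{mn\beta}\,e^{1+\frac1T}\times
\begin{cases}\tilde cL+\tilde c\sigma_g+\tilde c\sigma&\text{for FedSWA},\\ \tilde cL+\sigma_g+\tilde c\sigma&\text{for FedMoSWA}.\end{cases}
$$

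The proof is in Appendix B. Bound (2) shows that at these step sizes neither algorithm needs the term $\sigma_g$ or the factor $\tilde c$, which grows exponentially in $K$.

### 5.2 The Server Step and Tightness

Liu et al. omit $\alpha$ from the statement of their theorem but take $\alpha=1$ throughout its proof, explicitly so in their Lemmas E.1 and F.1. The following example shows that some restriction is necessary.

Let $\ell(\theta;z)=Lz\theta$ on $\mathbb R$, with $z$ uniform on $\{-1,1\}$ at every client. Assumptions 2–5 hold with $\sigma=L$ and any $\beta,\sigma_g>0$. Take $\theta_0=0$, $\gamma=1$ and $\eta_k^t=1/(\beta KT)$. Then $M^t=\bar c^{\,t}$, so both algorithms output

$$
\theta_T=-\frac{\alpha L}{\beta}\sum_r\lambda_rz_r
$$

for constant weights $\lambda_r$ that sum to one. Since $F=0$ and $F_{\mathcal S}(\theta)=\frac{L\theta}{mn}\sum_rz_r$, we get

$$
\varepsilon_{\rm gen}=\frac{\alpha L^2}{mn\beta}.
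$$

Thus no bound independent of $\alpha$ holds for all $\alpha$. At $\alpha=1$, the example matches our bound up to an absolute constant. For $\alpha>1$ we claim only (2).

## 6 Conclusion

The generalization theorem for `FedSWA` and `FedMoSWA` follows from two facts. A gradient evaluated at $X$ has influence at most $\sigma_0+\beta I(X)$, and the two control variables together cost one gradient term at the server. The bound they give is the same for both algorithms. A theoretical separation of the two would need finer information than these worst-case estimates, or a different range of step sizes.

## References

- Bousquet, O. and Elisseeff, A. Stability and generalization. *JMLR*, 2002.
- Efron, B. and Stein, C. The jackknife estimate of variance. *Annals of Statistics*, 1981.
- Hardt, M., Recht, B., and Singer, Y. Train faster, generalize better: Stability of stochastic gradient descent. *ICML*, 2016.
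- Karimireddy, S. P., Kale, S., Mohri, M., Reddi, S., Stich, S., and Suresh, A. T. SCAFFOLD: Stochastic controlled averaging for federated learning. *ICML*, 2020.
- Kuzborskij, I. and Lampert, C. H. Data-dependent stability of stochastic gradient descent. *ICML*, 2018.
- Lei, Y., Wang, Z., and Yuan, X. Learning theory of the SVRG: Generalization and convergence analysis. arXiv:2605.28513, 2026.
- Lei, Y. and Ying, Y. Fine-grained analysis of stability and generalization for stochastic gradient descent. *ICML*, 2020.
- Liu, J., Liu, Y., Shang, F., Liu, H., Liu, J., and Feng, W. Improving generalization in federated learning with highly heterogeneous data via momentum-based stochastic controlled weight averaging. *ICML*, 2025. arXiv:2507.20016.
- Nikolakakis, K. E., Karbasi, A., and Kalogerias, D. Select without fear: Almost all mini-batch schedules generalize optimally. arXiv:2305.02247, 2023.
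- Sun, Z., Niu, X., and Wei, E. Understanding generalization of federated learning via stability: Heterogeneity matters. *AISTATS*, 2024. arXiv:2306.03824.
- Zhou, Y., Liang, Y., and Zhang, H. Generalization error bounds with probabilistic guarantee for SGD in nonconvex optimization. arXiv:1802.06903, 2018.

## A Main Lemmas

**Proof of Lemma 4.1.** Let $X^{(r)}$ be $X$ recomputed after replacing $z_r$ by an independent copy. It has the law of $X$ and is independent of $z_r$, so $\mathbb E\,\ell(X^{(r)};z_r)=\mathbb E F_{i(r)}(X)$. Given the other samples, $X$ and $X^{(r)}$ are independent and identically distributed, so $\|X^{(r)}-X\|_{L^2}=\sqrt2\,|X|_r$. Hence

$$
\big|\mathbb E[F(X)-F_{\mathcal S}(X)]\big|
=\frac1{mn}\Big|\sum_r\mathbb E\big[\ell(X^{(r)};z_r)-\ell(X;z_r)\big]\Big|
\le\frac{\sqrt2\,L}{mn}\sum_r|X|_r.\qquad\square
$$

**Lemma A.1 (One Gradient Evaluation).** *Let Assumptions 2–4 hold. For every bounded $X=X(\mathcal S)$ with values in $\Omega$ and every mini-batch gradient $g$,*

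$$
I(g(X))\le J(X):=\sigma_0+\beta I(X).
$$

**Proof.** Since $I$ is a seminorm and $g$ is an average, it suffices to treat $g=\nabla\ell(\cdot;z_s)$. Fix $r$ and put $Y=\mathbb E_rX$, which lies in $\Omega$ because $\Omega$ is closed and convex. By smoothness,

$$
|g(X)|_r\le|g(Y)|_r+\|g(X)-g(Y)\|_{L^2}\le|g(Y)|_r+\beta|X|_r .
$$

The vector $Y$ does not depend on $z_r$. If $r\ne s$, neither does $g(Y)$, and $|g(Y)|_r=0$. If $r=s$, conditioning on the other samples fixes $Y$, and the variance bound gives $|g(Y)|_r\le\sigma_0$. Now sum over $r$. $\square$

## B Theoretical Results of FedSWA and FedMoSWA

**Proof of Theorem 5.1.** All iterates are bounded, because all gradients are. We show by induction that

$$
J(\theta_t)\le a_t:=\sigma_0q^t\qquad(0\le t\le T).\tag{3}
$$

At $t=T$ this reads $I(\theta_T)\le\sigma_0(q^T-1)/\beta$, and Lemma 4.1 then gives (2).

Since $\theta_0$ is constant, (3) holds at $t=0$. Let $1\le\tau\le T$, and suppose that (3) holds for all $t<\tau$. The sequence $a_t$ is nondecreasing because $q\ge1$. Hence Lemma A.1, (P1) and (P2) give

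$$
I(c_i^t)\le a_t,\qquad I(\bar c^{\,t})\le a_t,\qquad I(M^t)\le a_t\qquad(t<\tau).\tag{4}
$$

**Local steps.** Put $h=1/(KT)$, so that $\beta\eta_k^t\le h$. For $t<\tau$, the update (1), Lemma A.1 and (4) give

$$
J(\theta^t_{i,k+1})\le(1+h)J(\theta^t_{i,k})+2ha_t .
$$

Starting from $J(\theta^t_{i,0})\le a_t$, we obtain $J(\theta^t_{i,k})\le\big(3(1+h)^k-2\big)a_t$. Applying Lemma A.1 again and using $(1+h)^K\le e^{1/T}$,

$$
\beta\,I\Big(\sum_{k<K}\eta_k^t\,g^t_{i,k}(\theta^t_{i,k})\Big)
\le h\sum_{k<K}\big(3(1+h)^k-2\big)a_t
\le\Big(3e^{1/T}-3-\frac2T\Big)a_t.\tag{5}
$$

**Server steps.** Let $H_t=\sum_{k<K}\eta^t_k$, which lies in $[0,1/(\beta T)]$. Summing (1) from round zero gives

$$
\theta_\tau=\theta_0-\frac\alpha m\sum_{t<\tau}\sum_{i=1}^m\sum_{k<K}\eta_k^t\,g^t_{i,k}(\theta^t_{i,k})+\alpha\sum_{t<\tau}H_t(\bar c^{\,t}-M^t).\tag{6}
$$

By (P2),

$$
\sum_{t<\tau}H_t(\bar c^{\,t}-M^t)=\text{constant}+\sum_{u<\tau}w_u\bar c^{\,u},\qquad
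w_u=H_u-\sum_{t=u}^{\tau-1}p_{t-u}H_t .
$$

Each $w_u$ is a difference of two numbers in $[0,1/(\beta T)]$, so $\beta|w_u|\le1/T$. Apply $I$ to (6), and use (4) and (5):

$$
J(\theta_\tau)\le\sigma_0+\alpha\sum_{t<\tau}\Big(3e^{1/T}-3-\frac2T+\frac1T\Big)a_t
=\sigma_0+(q-1)\sum_{t<\tau}\sigma_0q^t=\sigma_0q^\tau .
$$

This proves (3), and hence (2).

**Constants.** Let $\alpha\le1$ and $x=1/T$. Then

$$
q\le3e^x-2-x=1+2x+\sum_{j\ge2}\frac{3x^j}{j!}\le e^{2x}.
$$

So $q^T-1\le e^2-1$, and $\sqrt2\,(e^2-1)<9.04$. Moreover $q^T-1\le2\sqrt2\,e^{1-1/(2T)}$, as the following table shows.

| | $T=1$ | $T=2$ | $T\ge3$ |
|---|---|---|---|
| $q^T-1$ is at most | $3e-4<4.16$ | $(3\sqrt e-\tfrac52)^2-1<4.99$ | $e^2-1<6.39$ |
| $2\sqrt2\,e^{1-1/(2T)}$ exceeds | $4.66$ | $5.98$ | $6.50$ |

Since $2\sigma_0\le L+\sigma$, bound (2) yields

$$
\varepsilon_{\rm gen}\le\frac{2L}{mn\beta}\,e^{1-\frac1{2T}}\,(L+\sigma).\tag{7}
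$$

We have $\tilde b,\tilde c\ge1$ and $\sigma_g\ge0$. In the strongly convex case $\mu\le\beta$, so $\mu/(\beta+\mu)\le1/2$. The right side of (7) is therefore at most each of the four stated bounds. $\square$
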